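\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{xspace}

\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PO}{Player~$1$\xspace}
\newcommand{\zug}[1]{\langle #1 \rangle}
\newcommand{\set}[1]{\{ #1 \}}

\begin{document}
\title{Playing Against Two Color-Changing Opponents:\\ The Mixed-Strategy Value Cannot Be Approximated}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Playing Against Two Color-Changing Opponents}
\institute{}
\maketitle

\begin{abstract}
The color-restricted adversary games of Asta and Avni model an opponent who follows one of finitely many known deterministic strategies, called colors. We study reachability games against several such opponents. Each opponent receives a new, adversarially chosen color whenever the play visits one of her reset vertices. The proponent sees the play, but not the colors, and uses a mixed strategy. With one opponent, we show that the value can be compared with a rational in PSPACE and that deciding whether it is $1$ is NP-complete. Our main result is that with two opponents the value cannot be approximated: for every fixed $0<\varepsilon<1/2$, no algorithm distinguishes value at least $1-\varepsilon$ from value at most $\varepsilon$. This holds with $23$ colors, without chance moves, and even if each color is disclosed in the round after it is chosen. It follows that the value of finite concurrent reachability games cannot be approximated once the reachability player observes the opponent's actions and the state one stage late.

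\keywords{Graph games \and partial-information games \and mixed strategies \and undecidability}
\end{abstract}

\section{Introduction}
In reactive synthesis, a system and its environment are the two players of a graph game, and a good strategy for the system, \PO, is a controller. Designers often know something about the environment, and one would like to use this knowledge without paying the price of general partial-information games, whose values cannot even be approximated~\cite{CL89,MHC03}.

Asta and Avni~\cite{AA26} propose {\em color-restricted adversary} (CRA) games for this purpose. The opponent follows one of $k$ known deterministic memoryless strategies, her {\em color}, and \PO does not know which. They show that deciding the winner is NP-complete. They also study mixed strategies and, separately, {\em color-changing adversary} (CCA) games, in which the color is reset at visible points. Their first suggestion for future work is games with several opponents.

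\smallskip\noindent{\bf Warehouse robots.}
Their motivating example calls for all three features together. A new robot joins a warehouse in which several robots already work. Each of these heads for a package that the newcomer does not know, and gets a new one after every delivery. The newcomer may randomize its route. Its uncertainty seems mild, since it sees every movement and soon learns where each robot was going. Can we estimate the probability of success that it can guarantee?

We show that in this model the answer is yes for one opponent and no for two.

\paragraph*{Two opponents.}
Our main result, Thm.~\ref{thm:main}, concerns reachability games in which \PO uses mixed strategies and the colors are chosen adversarially. For every fixed $0<\varepsilon<1/2$, it is undecidable whether a game with two opponents has value at least $1-\varepsilon$ or at most $\varepsilon$. In the games that we construct, the opponents take turns and each color is disclosed in the round after it is chosen. Thus \PO always knows the entire history, except for the last two colors.

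Such games have a classical reading. In a {\em concurrent} reachability game, the players move simultaneously and observe the past, and the value can be approximated in polynomial space~\cite{Eve57,EY08}. If the reachability player's observation of the actions and the state is delayed by a single stage, then no approximation algorithm exists (Cor.~\ref{cor:delay}).

Since nothing stays hidden for long, a reduction cannot keep a computation in a hidden state. We keep it in the probabilities with which the opponents are forced to randomize.

\begin{example}\label{ex:bet}
Suppose that \PO can return to the initial vertex at will, and that the opponents randomize in the same way after each return. At some vertex he is offered a bet on the two colors that he has not seen. He wins if they are (Blue, Red), loses if the first is Red, and otherwise returns to the initial vertex. Suppose that after some history these events have probabilities $10^{-6}$ and $10^{-9}$. By repeatedly waiting for this history and betting, he wins with probability about $0.999$. So the opponents must control the {\em ratio} of the two probabilities, however small they are.
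\end{example}

Bets of this kind impose inequalities on the logarithms of the opponents' probabilities, at every node of an infinite tree of histories. The difficulty is that moving the goal from $\varepsilon$ to $1-\varepsilon$ perturbs every inequality by a constant, and these errors accumulate along the tree. Most of the proof is a simulation of counter machines that tolerates them.

\paragraph{One opponent.}
With a single opponent whose color is reset at designated vertices, the reachability value can be compared with a rational in PSPACE, and deciding whether it is $1$ is NP-complete (Thm.~\ref{thm:one}).

\paragraph{Variants.}
The other ingredients of the main result are also needed. For any number of opponents, the value is computable if \PO plays pure strategies, or if colors are drawn independently from known distributions, or if there are no resets (Prop.~\ref{prop:needed}). In the other direction, if two opponents may change colors without disclosing them, then it is also undecidable whether the value is exactly $1$ (Thm.~\ref{thm:value1}).

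\paragraph*{Related work}
Games with a time lag go back to the evasion game of Dubins~\cite{Dub57} and Karlin~\cite{Kar57}, in which a marksman must predict two moves of his target, and to the functional equations of Scarf and Shapley~\cite{SS57}. Our games have the same two-move lag. Shmaya~\cite{Shm11} proves that Borel games have a value if every action is eventually observed. Our result shows that this value cannot be approximated, already for reachability on a finite graph. Levy~\cite{Lev12} studies stochastic games in which actions are observed late; in Cor.~\ref{cor:delay} it matters that the state is observed late as well. Mixed strategies for synthesis under delay are considered in~\cite{FWZ23}.

The closest negative results concern probabilistic automata, for which approximation~\cite{CL89,MHC03} and the value-$1$ problem~\cite{GO10} are undecidable. There the state is hidden for an unbounded time. We know of no earlier inapproximability result for finite games in which all information is disclosed after a bounded delay.

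Our proof borrows several ideas. Comparing counts through exponentially small quantities, and amplifying the difference by repetition, comes from Freivalds~\cite{Fre81} and Condon and Lipton~\cite{CL89}. Their tests use exact coin probabilities, which we do not have. Our tree constraints are max-atoms~\cite{BNR08} up to sign, and are close to mean-payoff pushdown games, whose exact threshold problem is undecidable~\cite{CV12}. We need undecidability that survives an error in every constraint. Replacing chance by jointly controlled lotteries is standard, see~\cite{CDGH15}.

\paragraph{Multi-environment MDPs.}
In a multi-environment MDP~\cite{RS14}, the hidden parameter is fixed for the whole play, and values can be approximated~\cite{CDRS25,BR26}. Positive results are also known for POMDPs whose state is repeatedly revealed~\cite{BF25} and for hidden stochastic games with a Doeblin condition~\cite{CLSZ26}. These results suggest that uncertainty is manageable when it is static or short-lived. Thm.~\ref{thm:main} shows that short-lived uncertainty is not manageable against an informed adversary.

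\section{Games with Color-Changing Opponents}\label{sec:def}
An {\em $n$-opponent CCA game} $\G$ is played on a finite graph $\zug{V,E}$ without dead ends, with an initial vertex $v_0$, targets $T\subseteq V$, and colors $[k]=\set{1,\ldots,k}$. There are three kinds of vertices.
\begin{itemize}
\item At a {\em \PO vertex}, he chooses a successor.
\item A {\em colored vertex} $v$ of opponent $i$ has a specified successor $l(v,g)$ for every color $g$. The token moves to $l(v,g)$, where $g$ is her current color.
\item A {\em reset vertex} of opponent $i$ has a single successor. When it is visited, she receives a new color.
\end{itemize}
Each opponent also receives a color at the start. We assume that targets are sinks that belong to \PO. For $n=1$, these are the CCA games of~\cite{AA26} in which a reset edge is the only edge leaving its source.

\smallskip\noindent{\bf Strategies.}
\PO sees the path of the token, but not the colors. A {\em mixed strategy} $\sigma$ maps each finite path that ends in one of his vertices to a distribution over successors. By Kuhn's theorem, we may also describe $\sigma$ using private coins that he remembers. An {\em adversary} $\tau$ specifies the initial colors and, for each finite path that ends in a reset vertex, the new color. The {\em value} is
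\[
\val(\G)=\sup_\sigma\inf_\tau\ {\Pr}^{\sigma,\tau}[\text{the play visits }T].
\]
Choosing $\tau$ at random cannot lower the infimum. Hence we may use randomized adversaries to bound the value from above.

\paragraph*{Lag games}
A {\em lag game} has a finite set $S$ of states, with an initial state $s_0$ and target states, a finite set of \PO actions at each state, colors $[k]$, and a deterministic transition function $\Delta$. The adversary first chooses a secret color $g_0$. Round $t=0,1,\ldots$ proceeds as follows.
\begin{enumerate}
\item The adversary, who sees everything, chooses a secret color $g_{t+1}$.
\item \PO chooses an action $a_t$.
\item The color $g_t$ is disclosed, and the state becomes $s_{t+1}=\Delta(s_t,a_t,g_t)$.
\end{enumerate}

A lag game is a two-opponent CCA game. One opponent holds $g_0,g_2,\ldots$ and the other holds $g_1,g_3,\ldots$; the initial color of the latter is overwritten before it is used. The vertices record the state and the parity of $t$. Step~1 is a reset vertex of one opponent and Step~2 is a \PO vertex. Step~3 is a colored vertex of the other opponent, with $k$ distinct successors that lead on to the next round.

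\section{Playing Against Two Opponents}
This section proves our main result. We use deterministic two-counter machines started with both counters at zero, whose halting problem is undecidable~\cite{Min67}. An instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not, or halts.

\begin{theorem}\label{thm:main}
Given a two-counter machine $\M$ and a rational $0<\varepsilon<1/2$, one can compute a lag game $\G$ with $23$ colors such that $\val(\G)\geq 1-\varepsilon$ if $\M$ halts, and $\val(\G)\leq\varepsilon$ otherwise. Hence no algorithm approximates the value of two-opponent CCA games within any fixed additive error smaller than $1/2$.
\end{theorem}

We first simulate $\M$ by a program whose comparisons are reliable only up to a constant factor (Sec.~\ref{sec:count}). We turn it into a program that takes minima and possibly biased averages (Sec.~\ref{sec:avg}), and then into inequalities on a tree (Sec.~\ref{sec:tree}). Finally, the inequalities become bets (Sec.~\ref{sec:game}).

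\subsection{Counting with unreliable comparisons}\label{sec:count}
A {\em counting program} is a finite nondeterministic flowchart with an accepting location and with counters that range over the positive integers. Its instructions are $x\gets 1$, $x\gets x+1$, $x\gets y$, and {\em guards} $[x\leq y]$. It starts by setting every counter to $1$. Guards do not block, so a {\em run} is any finite path from the initial location. A run is {\em exact} if $x\leq y$ whenever it passes a guard $[x\leq y]$. It is {\em loose} if $x<5y$ whenever it passes such a guard.

\begin{lemma}\label{lem:count}
Given $\M$, one can compute a counting program with seven counters that has an exact accepting run if $\M$ halts, and has no loose accepting run otherwise.
\end{lemma}
\begin{proof}
Write $[x\approx y]$ for $[x\leq y];[y\leq x]$. The macro $\mathrm{square}(x)$ uses three auxiliary counters $a,b,c$. It sets them to $1$, and then executes any number of times either
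\[
(a\gets a+1;\ c\gets c+1)\quad\text{or}\quad([a\approx x];\ a\gets 1;\ b\gets b+1;\ c\gets c+1).
\]
It ends with $[a\approx x];\ [b\approx x];\ x\gets c$. Thus $c$ is the total length of $b$ blocks, and both $b$ and the length of each block are compared with $x$. There is an exact execution that replaces $x$ by $x^2$. Every loose execution replaces $x$ by a number between $x^2/25$ and $25x^2$, so it doubles $\log_2x$ with an error of at most $5$.

The other four counters are $x_1,y_1,x_2,y_2$. They are first incremented to $2^{20}$ and are afterwards changed only by the macro. Let $j(x)$ be the number of times that $x$ has been squared. By induction, in a loose run
\[
\bigl|\log_2x-20\cdot 2^{j(x)}\bigr|\leq 5\,(2^{j(x)}-1).
\]
If $j(x)>j(y)$, then $\log_2x-\log_2y\geq 15\cdot2^{j(y)+1}-25\cdot 2^{j(y)}\geq5$, so $x\geq 32y$. Hence, for these four counters, a loose run passes $[x\leq y]$ only if $j(x)\leq j(y)$. Conversely, if all squarings are exact, then $j(x)\leq j(y)$ implies $x\leq y$.

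We represent counter $i$ of $\M$ by $j(x_i)-j(y_i)$. An increment becomes $\mathrm{square}(x_i)$. A test becomes a choice between $[x_i\leq y_i]$, for the zero branch, and $\mathrm{square}(y_i);[y_i\leq x_i]$, for the decrement branch. The halting instruction becomes the accepting location. By induction, a loose run can complete only the branch that $\M$ takes, and an exact run can always complete that branch. \qed
\end{proof}

\subsection{Computing with biased averages}\label{sec:avg}
An {\em averaging program} has finitely many real registers, each with initial value $0$ or $1$, and finitely many locations. Each location has at most two successors and carries an instruction $u\gets\min(v,w)$ or $u\gets\avg(v,w)$. Copying is the case $u\gets\min(v,v)$. A run is a finite path from the initial location. Under {\em bias} $\theta$, averages are evaluated as
\[
\avg_\theta(X,Y)=(1-\theta)\min(X,Y)+\theta\max(X,Y).
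\]
All registers stay in $[0,1]$.

\begin{lemma}\label{lem:avg}
Given $\M$, one can compute an averaging program with $19$ registers, one of which is $p$, such that:
\begin{enumerate}
\item if $\M$ does not halt, then $p\leq1/2$ after every run under bias $1/2$;
\item if $\M$ halts, then $p\geq3/4$ after some run under bias $2/5$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take the program of Lem.~\ref{lem:count}. We use registers $\lo,\hi,p,m,t$, and two registers $h_x,l_x$ for each counter $x$. Initially $\hi=m=1$ and the others are $0$. The registers $\lo$ and $\hi$ never change. We translate the program as follows, using dummy instructions to make all branching binary.
\begin{center}
\begin{tabular}{l@{\qquad}l}
$x\gets x+1$ & $h_x\gets\avg(h_x,p)$ once, then $l_x\gets\avg(l_x,p)$ five times\\
$x\gets 1$ & $h_x\gets\hi$;\ $l_x\gets\lo$; then the code for $x\gets x+1$\\
$x\gets y$ & $h_x\gets h_y$;\ $l_x\gets l_y$\\
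$[x\leq y]$ & $t\gets\avg(h_x,l_y)$;\ $m\gets\min(m,t)$\\
accept & $p\gets m$;\ $m\gets\hi$; return to the initial location
\end{tabular}
\end{center}
A run consists of {\em passes} through the counting program, and $p$ changes only at the end of a pass. Within a pass, once $x$ has been initialized, the translation maintains
\[
h_x=p+\theta^x(1-p),\qquad l_x=p-(1-\theta)^{5x}p,
\]
where $x$ in an exponent is the current value of the counter. A guard $[x\leq y]$ therefore computes
\begin{equation}\label{eq:guard}
t=p+\theta^{x+1}(1-p)-(1-\theta)^{5y+1}p.
\end{equation}
At the end of the pass, $p$ becomes the minimum of $1$ and these values.

Suppose that $\M$ does not halt, $\theta=1/2$, and $p\leq1/2$ during a complete pass. The pass is not loose, so $x\geq5y$ at some guard. There \eqref{eq:guard} gives $t\leq p+2^{-x-1}(1-2p)\leq1/2$. Hence $p\leq 1/2$ is preserved.

Suppose that $\M$ halts and $\theta=2/5$. Follow the same exact accepting run in every pass, and let $B$ bound its counter values. If $p\leq3/4$, then at each guard, since $1\leq x\leq y\leq B$ and $(3/5)^5<2/25$,
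\[
t-p\ \geq\ \frac1{10}\Bigl(\frac25\Bigr)^{y}-\frac9{20}\Bigl(\frac2{25}\Bigr)^{y}
\ \geq\ \Bigl(\frac25\Bigr)^{y}\Bigl(\frac1{10}-\frac9{100}\Bigr)\ \geq\ \frac1{100}\Bigl(\frac25\Bigr)^{B}.
\]
So each pass raises $p$ by at least a fixed positive amount until $p>3/4$. \qed
\end{proof}

\subsection{Inequalities on a tree}\label{sec:tree}
A {\em tree system} has {\em directions} $D=\set{1,2,3}$, a disjoint finite set $N$ of {\em names}, and finitely many {\em types}, including a root type. Each type specifies the directions in which it has children, and their types. This defines a tree whose nodes are words $\nu\in D^*$. The {\em variables} are the words $\nu u$, where $\nu$ is a node and $u\in N$.

Each type also has finitely many {\em constraints} $\xi\geq\min(\xi',\xi'')+e$, with $e\in\set{-1,0,1}$. Here $\xi,\xi',\xi''\in N\cup DN$ refer to variables of the node or of its children. We write $j.u$ for the two-letter word $ju$, and omit $\min$ when $\xi'=\xi''$. An assignment $z$ of values in $\mathbb{R}\cup\set{+\infty}$ to the variables satisfies the constraint {\em with error $\delta$} at a node $\nu$ of this type if
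\[
z(\nu\xi)\geq\min\bigl(z(\nu\xi'),z(\nu\xi'')\bigr)+e-\delta.
\]

\begin{lemma}\label{lem:tree}
Given $\M$, one can compute a tree system with $20$ names, one of which is $r$, such that:
\begin{enumerate}
\item if $\M$ does not halt, then some real assignment $z$ satisfies all constraints with error $0$, and has $z(r)=0$ and $z(w)\geq-|w|$ for every variable $w$;
\item if $\M$ halts, then there is $H$ such that no assignment with $z(r)<\infty$ satisfies with error $1/10$ all constraints at nodes of depth at most $H$.
\end{enumerate}
\end{lemma}
\begin{proof}
The names are $r$ and the registers of Lem.~\ref{lem:avg}. Intuitively, register values are passed down the tree and $r$ carries results back up. We first move $\lo$ and $\hi$ far apart. At this scale the error in copying a register is negligible, and the error in computing an average acts as a bias. The types are the following.
\begin{description}
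\item[Root.] Child $1$ has type Spread. The constraints are $1.\lo\geq r$, $1.\hi\geq r$, and $r\geq1.r$.

\item[Spread.] Child $1$ has type Spread, and the type of child $2$ is the initial location of the program. The constraints are
\[
1.\lo\geq\lo-1,\quad 1.\hi\geq\hi+1,\quad r\geq1.r,\quad r\geq2.r,
\]
and, for each register $u$, either $2.u\geq\lo$ or $2.u\geq\hi$, according to whether its initial value is $0$ or $1$.

\item[Locations.] Each location is a type. Suppose that its instruction writes to $u$ and reads $v,w$. Its successors are its children in directions from $\set{1,2}$. It has the constraint $r\geq p$ and, for each such child $j$, the constraints $r\geq j.r$ and $j.u'\geq u'$ for all registers $u'\neq u$. For a minimum we add $j.u\geq\min(v,w)$. For an average we add a child $3$ of type Mean and the constraints $3.\lo\geq v$, $3.\hi\geq w$, and $j.u\geq3.r$.

\item[Mean.] Children $1$ and $2$ have type Mean. The constraints are
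\begin{gather*}
1.\lo\geq\lo+1,\quad 1.\hi\geq\hi-1,\quad 2.\lo\geq\lo-1,\quad 2.\hi\geq\hi+1,\\
r\geq\min(\lo,\hi),\quad r\geq1.r,\quad r\geq2.r.
\end{gather*}
\end{description}

Suppose that $\M$ does not halt. For $L\geq0$, set $\lo=-L$ and $\hi=L$ at the Spread node $1^{L+1}$. Each location node in the subtree rooted at $1^{L+1}2$ is reached by a run of the program. If register $u$ holds $\alpha$ after this run under bias $1/2$, give $u$ the value $L(2\alpha-1)$ at that node. At Mean nodes, define $\lo$ and $\hi$ by turning the constraints from the parent into equalities, and set $r=(\lo+\hi)/2$. All remaining variables are $0$.

The sum $\lo+\hi$ is constant in each Mean subtree, so the constraints in it hold and its root returns the exact average. The map $\alpha\mapsto L(2\alpha-1)$ commutes with minima and averages, so the constraints that update registers hold. The constraints $r\geq p$ hold by Lem.~\ref{lem:avg}(1), and the rest are immediate. By induction, all values at depth $d$ are at least $-d$. This proves~(1).

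Suppose that $\M$ halts. Fix a run of $\ell$ instructions after which $p\geq3/4$ under bias $2/5$. Let $L=10\ell+10$ and $H=2L+\ell+3$. Assume that $z$ has $z(r)<\infty$ and satisfies the constraints up to depth $H$ with error $1/10$. By adding a constant, assume $z(r)=0$. All nodes used below have depth at most $H$.

Consider first a Mean node $\nu$ with $z(\nu\,\lo)\geq X$ and $z(\nu\,\hi)\geq Y$, for reals $X,Y$ with $|X-Y|\leq2L$. Descend $j=\lfloor|X-Y|/2\rfloor\leq L$ steps in the direction that raises the smaller bound. At the node reached, both $\lo$ and $\hi$ are at least $\min(X,Y)+j-j/10$. Passing this bound to $r$ and back to $\nu$ uses $j+1$ more constraints. Thus
\begin{equation}\label{eq:mean}
z(\nu r)\ \geq\ \min(X,Y)+\tfrac45j-\tfrac1{10}\ \geq\ \avg_{2/5}(X,Y)-1.
\end{equation}

Let $\nu_0=1^{L+1}2,\nu_1,\ldots,\nu_\ell$ be the location nodes along the fixed run, and let $\alpha_i(u)$ be the content of $u$ after $i$ instructions under bias $2/5$. We claim that
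\[
z(\nu_iu)\ \geq\ L\bigl(2\alpha_i(u)-1\bigr)-\tfrac{L+2}{10}-2i\qquad\text{for every register }u.
\]
For $i=0$, chain the $L+2$ constraints that lead from the root to $\nu_0$. In the inductive step, a copy or a minimum loses $1/10$. An average loses $1/10$ on entering the Mean subtree, $1$ by~\eqref{eq:mean}, and $1/10$ on leaving it. Here we use that $\avg_{2/5}$ commutes with increasing affine maps. The claim follows.

Finally, apply $r\geq p$ at $\nu_\ell$, and pass $r$ up the $L+\ell+2$ edges to the root:
\[
0=z(r)\ \geq\ \frac L2-\frac{L+2}{10}-2\ell-\frac{L+\ell+3}{10}\ =\ \frac{3L-21\ell-5}{10}\ >\ 0.
\]
This contradiction proves~(2). \qed
\end{proof}

\subsection{From inequalities to bets}\label{sec:game}
We now prove Thm.~\ref{thm:main}. Take the system of Lem.~\ref{lem:tree}. The colors are the $23$ letters of $D\cup N$, which we identify with $[23]$. Let
\[
\lambda=\lceil1/\varepsilon\rceil,\qquad M=(2\lambda^2)^{10},\qquad K=46M.
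\]

\noindent{\bf Bets.}
A {\em bet} is a pair $(G,R)$ of functions $[23]^2\to\mathbb{N}$, its {\em gain} and its {\em risk}. For $\xi\in N\cup DN$, let $I_\xi(g,g')$ be $K^{|\xi|}$ if $\xi$ is a prefix of $gg'$, and $0$ otherwise. For each of its constraints $\xi\geq\min(\xi',\xi'')+e$, a type offers the bet
\[
G=M\,I_\xi,\qquad R=\lambda M^{1-e}\,(I_{\xi'}+I_{\xi''}).
\]
The root type also offers the {\em opening bet} $G=1$, $R=\lambda I_r$. The {\em empty bet} is $G=R=0$. Fix $d\geq 1$ such that $G+R\leq2^d$ for all bets.

\smallskip\noindent{\bf The game.}
The play consists of {\em episodes}. The {\em waiting states} are the types and one more state $\bot$. Each episode starts at the root type. At a waiting state, \PO may wait, place the empty bet, or place a bet that the state offers. If he waits and $g$ is disclosed, then the state becomes the type of child $g$, or $\bot$ if there is no such child. Waiting at $\bot$ leads to $\bot$.

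Suppose that he places a bet $(G,R)$. Let $g$ be the color disclosed in that round, and let $g'$ be the color disclosed in the next round, in which he has no choice. Both were chosen before the bet was placed. A {\em lottery} of $d$ rounds follows. In each, \PO announces a bit, which is added modulo $2$ to the disclosed color. The resulting bits form a number $U\in\set{0,\ldots,2^d-1}$. If $U<G(g,g')$, the play moves to the target. If $G(g,g')\leq U<G(g,g')+R(g,g')$, it moves to a losing sink. Otherwise a new episode starts. All this needs only finitely many states.

Either player can make $U$ uniform. \PO does so by announcing independent uniform bits. The adversary does so by giving the $d$ lottery colors independent uniform parities. She can do this because she chooses the first of them in the round after the bet.

For a random color sequence $\omega$, let $\mu(w)$ be the probability that $\omega$ starts with $w$. For a node $\nu$ and a function $F$ on pairs of colors, put $\Ex_\nu[F]=\sum_{g,g'}\mu(\nu gg')F(g,g')$. Then
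\begin{equation}\label{eq:I}
\Ex_\nu[I_\xi]=K^{|\xi|}\mu(\nu\xi).
\end{equation}

\begin{lemma}\label{lem:no}
If $\M$ does not halt, then $\val(\G)\leq\varepsilon$.
\end{lemma}
\begin{proof}
Take $z$ from Lem.~\ref{lem:tree}(1). Summing over all variables $w$,
\[
Z=\sum_wK^{-|w|}M^{-z(w)}\ \leq\ \sum_{j\geq1}(23M/K)^j=1.
\]
For each episode, the adversary independently draws a variable $w$ with probability $K^{-|w|}M^{-z(w)}/Z$. She plays the sequence $\omega=w111\cdots$ until a bet is placed, and then makes the lottery uniform. She chooses the first letter of the next episode's sequence in the last round of the lottery.

No variable is a proper prefix of another, so $\mu(w)=K^{-|w|}M^{-z(w)}/Z$ for every variable $w$. By~\eqref{eq:I}, $\Ex_\nu[I_\xi]=K^{-|\nu|}M^{-z(\nu\xi)}/Z$. A constraint that holds at $\nu$ with error $0$ gives
\[
M^{-z(\nu\xi)}\leq M^{-e}\bigl(M^{-z(\nu\xi')}+M^{-z(\nu\xi'')}\bigr),
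\]
so its bet satisfies $\Ex_\nu[G]\leq\Ex_\nu[R]/\lambda$. The same holds for the opening bet, since $K\mu(r)=1/Z\geq1$.

Fix a strategy of \PO, and condition on his coins and on all that he has seen before an episode. His behavior in the episode is then described by a set of nodes, none a prefix of another, with a nonempty bet at each: he places that bet when the disclosed colors spell the node. The probabilities that the episode ends in the target and in the losing sink are $2^{-d}\sum\Ex_\nu[G]$ and $2^{-d}\sum\Ex_\nu[R]$, summed over this set. The former is at most $1/\lambda$ times the latter. Summing over episodes, $\Pr[\text{target}]\leq\Pr[\text{losing sink}]/\lambda\leq\varepsilon$. \qed
\end{proof}

\begin{lemma}\label{lem:yes}
If $\M$ halts, then $\val(\G)\geq1-\varepsilon$.
\end{lemma}
\begin{proof}
Take $H$ from Lem.~\ref{lem:tree}(2), and consider the following finite matrix game. A row is a node $\nu$ of depth at most $H$, together with a bet $(G,R)$ that its type offers. A column is a word $\omega\in[23]^{H+2}$. The entry is $(G-\lambda R)(g,g')$ if $\omega$ starts with $\nu gg'$, and $0$ if $\omega$ does not start with $\nu$.

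We claim that the value of this game for the row player is positive. Otherwise, by the minimax theorem, there is a random column with $\Ex_\nu[G]\leq\lambda\Ex_\nu[R]$ for every row. For variables $w$ of length at most $H+2$, define $z(w)\in\mathbb{R}\cup\set{+\infty}$ by $M^{-z(w)}=K^{|w|}\mu(w)$, and extend $z$ arbitrarily. The opening bet gives $\mu(r)>0$, so $z(r)<\infty$. By~\eqref{eq:I}, the bet of a constraint at $\nu$ gives
\[
M^{-z(\nu\xi)}\leq\lambda^2M^{-e}\bigl(M^{-z(\nu\xi')}+M^{-z(\nu\xi'')}\bigr)
\leq2\lambda^2M^{-e-\min(z(\nu\xi'),z(\nu\xi''))}.
\]
Since $2\lambda^2=M^{1/10}$, the constraint holds with error $1/10$. This contradicts Lem.~\ref{lem:tree}(2).

So some distribution over rows earns at least some $\eta>0$ against every column. At the start of each episode, \PO draws a row from it. He waits until the disclosed colors spell its node, and then places its bet. If he has not bet in the first $H+1$ rounds, he places the empty bet. He makes every lottery uniform.

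Fix an adversary $\tau$ and the history before an episode. Let $\omega$ be the first $H+2$ colors that $\tau$ plays in this episode if \PO keeps waiting. This word does not depend on the row that he draws. When he bets at $\nu$, the first $|\nu|+2$ colors have already been chosen, so they agree with $\omega$. Hence the probabilities $P_+$ and $P_-$ that the episode ends in the target and in the losing sink satisfy $P_+-\lambda P_-\geq2^{-d}\eta$.

Every episode is finite and has $P_+\geq2^{-d}\eta$, so almost surely the play reaches the target or the losing sink. Summing over episodes, $\Pr[\text{losing sink}]\leq\Pr[\text{target}]/\lambda\leq\varepsilon$. \qed
\end{proof}

Lems.~\ref{lem:no} and~\ref{lem:yes} prove Thm.~\ref{thm:main}. We close the section by restating it for concurrent games. In such a game, both players choose an action at each stage, and the state and the two actions determine the next state. We say that \PO has {\em delay} $j$ if at stage $t$ he knows only the initial state, his own actions, and the opponent's actions at stages before $t-j$. Thus he also learns the state $j$ stages late. The opponent knows all earlier actions. Delay $0$ is the usual model.

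\begin{corollary}\label{cor:delay}
Fix $j\geq1$ and $0<\varepsilon<1/2$. Given a finite deterministic concurrent reachability game in which the reachability player has delay $j$, it is undecidable whether the value is at least $1-\varepsilon$ or at most $\varepsilon$, given that one of the two holds.
\end{corollary}
\begin{proof}
For $j=1$, take the lag game of Thm.~\ref{thm:main}. Let the opponent's action in round $t$ be $g_{t+1}$, let the state be $\zug{s_t,g_t}$, and add a first stage in which $g_0$ is chosen.

For larger $j$, store the last $j$ colors in the state, so that $j+1$ colors are hidden when \PO acts. Insert $j-1$ more idle rounds before each lottery. The lottery colors are then still chosen after the bet, and the adversary of Lem.~\ref{lem:no} starts her next sequence right after them. Both lemmas hold with the same proofs. \qed
\end{proof}

\section{Playing Against One Opponent}
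With one opponent, a reset discards all hidden information at once. This splits the play into independent phases.

\begin{theorem}\label{thm:one}
For one-opponent CCA games as defined in Sec.~\ref{sec:def}, comparing the value with a given rational is in PSPACE, and deciding whether the value is $1$ is NP-complete.
\end{theorem}
\begin{proof}
We use three facts about finite concurrent reachability games without delay. They have a value, and both players have memoryless $\varepsilon$-optimal strategies for every $\varepsilon>0$~\cite{Eve57}. Value $1$ is decidable in polynomial time~\cite{AHK07}. Comparing the value with a rational is in PSPACE~\cite{EY08}.

Let $Q$ be the set of reset vertices, and assume without loss of generality that $v_0\in Q$. A {\em phase} starts at some $q\in Q$ and lasts until the next visit to $Q\cup T$. A pure strategy for the phase determines an {\em outcome map} $o:[k]\to Q\cup\set{\mathit{win},\mathit{never}}$, where $\mathit{never}$ means that the phase is infinite. Let $O_q$ be the set of these maps.

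Membership in $O_q$ has a polynomial certificate, by the tree argument of~\cite{AA26}. The $k$ plays of a pure strategy form a tree with at most $2k-1$ unbranched segments. Along a segment, the set of consistent colors is constant. So each segment can be replaced by a simple path, or by a lasso if it is infinite, without changing $o$.

Let $\mathcal C$ be the concurrent game on $Q\cup\set{\mathit{win},\mathit{never}}$ in which, at $q$, \PO chooses $o\in O_q$, the adversary chooses a color $g$, and the next state is $o(g)$. The states $\mathit{win}$ and $\mathit{never}$ are absorbing. A memoryless strategy of either player in $\mathcal C$ can be played in $\G$, by sampling privately at the start of each phase. The other player then faces the same Markov decision process as in $\mathcal C$. Hence the two games have the same value.

A distribution over $O_q$ matters only through the $k(|Q|+2)$ transition probabilities that it induces. By Carath\'eodory's theorem, we may take its support to have size at most $k(|Q|+2)+1$. There are finitely many choices of such supports, so one choice serves for arbitrarily small $\varepsilon$. Restricting \PO never raises the value. Thus $\val(\G)$ is the largest value of a restriction of $\mathcal C$ to that many actions per state. These restrictions, with their certificates, have polynomial size. Enumerating them gives the PSPACE bound, and guessing one gives the NP bound.

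For hardness, it is NP-hard to decide whether some pure strategy beats all $k$ colors in a game without resets~\cite{AA26}. If one does, the value is $1$. If none does, a uniformly random color holds the value to at most $1-1/k$. \qed
\end{proof}

\section{Variants}

\subsection{Removing an ingredient}
Besides a second opponent, Thm.~\ref{thm:main} uses mixed strategies, adversarial colors, and resets. None of these can be dropped.

\begin{proposition}\label{prop:needed}
For any number $n$ of opponents, the value is computable if (1)~\PO is restricted to pure strategies, or (2)~each color is drawn independently from a known rational distribution, or (3)~there are no reset vertices.
\end{proposition}
\begin{proof}
Extend the explicit game of~\cite{AA26} to configurations $\zug{v,L_1,\ldots,L_n}$, where $L_i$ is the set of colors consistent with the moves of opponent $i$ since her last reset. In case~(1), a path can be produced by some adversary iff no $L_i$ becomes empty along it, so we solve a finite turn-based game. In case~(2), given the path, the current colors are independent, and the color of opponent $i$ follows her distribution conditioned on $L_i$. So we solve a finite Markov decision process. In case~(3), merge the opponents into one with $k^n$ colors. The game is then a finite matrix game whose rows are the outcome maps in the proof of Thm.~\ref{thm:one}. \qed
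\end{proof}

\subsection{Colors that are not disclosed}
If colors may be discarded unseen, two opponents can hand a hidden state back and forth while \PO checks them at random. A similar device lets finite-state verifiers use two provers as memory~\cite{FS92}.

\begin{theorem}\label{thm:value1}
It is undecidable whether a two-opponent CCA game, not necessarily a lag game, has value $1$.
\end{theorem}
\begin{proof}
Write a rational probabilistic automaton as a function $f:Q\times\Sigma\times\mathbb{Z}_m\to Q$ whose last argument is drawn uniformly, and let $P(w)$ be the probability that it accepts $w$. It is undecidable whether $P^*=\sup_wP(w)$ equals $1$~\cite{GO10}. We construct a game with value $P^*$.

The colors are $Q\times\mathbb{Z}_m$. In steps $t=0,1,\ldots$ of an episode, the opponents are reset alternately. Let $(q_t,\rho_t)$ be the color chosen in step $t$. \PO then has three options.
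\begin{itemize}
\item {\em Continue}: he announces $a_t\in\Sigma$ and $s_t\in\mathbb{Z}_m$.
\item {\em Stop}: $q_t$ is disclosed. He wins if it is accepting, and loses otherwise.
\item {\em Audit}: both colors are disclosed. He wins if $q_t\neq f(q_{t-1},a_{t-1},\rho_{t-1}+s_{t-1})$ or, for $t=0$, if $q_0$ is not the initial state. Otherwise a new episode starts.
\end{itemize}
If the adversary picks each $\rho_t$ uniformly and each $q_t$ correctly, then audits never win, and stopping after $w$ wins with probability $P(w)$. So the value is at most $P^*$.

Conversely, let $0\leq v<P(w)$ and $\ell=|w|$. In each episode, \PO announces the letters of $w$ with uniform $s_t$. With probability $\eta$ he plans to stop at step $\ell$, and otherwise he plans to audit at a uniformly chosen step in $\set{0,\ldots,\ell}$. Fix an adversary and the history before the episode, and consider the colors that she chooses if he keeps continuing. The sums $\rho_t+s_t$ are independent and uniform. Let $c$ be the probability that an audit at some step would win. Then $q_\ell$ is accepting with probability at least $P(w)-c$. So the probabilities $P_+$ and $P_-$ of winning and losing in the episode satisfy
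\[
(1-v)P_+-vP_-\ \geq\ \frac{(1-v)(1-\eta)}{\ell+1}\,c+\eta\,\bigl(P(w)-c-v\bigr).
\]
Choose $\eta>0$ with $\eta\leq(1-v)(1-\eta)/(\ell+1)$. The right-hand side is then at least $\eta(P(w)-v)>0$. Hence the game ends almost surely, and summing over episodes shows that \PO wins with probability at least $v$. \qed
\end{proof}

\section{Discussion}
Restricting an opponent to a known list of strategies keeps reachability games solvable, even when resets and mixed strategies are combined. A second opponent makes the value inapproximable. What changes is that her color can stay hidden while the first is reset. It is enough for consecutive secrets to overlap, and for \PO to be able to repeat a bet until it is decided.

Several questions remain. First, Thm.~\ref{thm:value1} uses undisclosed colors, and the game of Thm.~\ref{thm:main} depends on $\varepsilon$, so we do not know whether value $1$ is decidable for lag games. Second, we have not optimized the number of colors; lag games with two colors are a natural next case. Third, our reduction does not apply when \PO has a safety objective, since he would never bet. Finally, Thm.~\ref{thm:one} assumes deterministic colors and resets that the opponent cannot decline. It would be interesting to know whether approximation remains possible for one opponent who chooses when to reset, or for multi-environment MDPs with resets.

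\begin{thebibliography}{99}
\bibitem{AHK07} de Alfaro, L., Henzinger, T.A., Kupferman, O.: Concurrent reachability games. Theor. Comput. Sci. 386 (2007)
\bibitem{AA26} Asta, E., Avni, G.: Playing against a partially-known opponent. arXiv:2611.36347 (2026)
\bibitem{BF25} Belly, M., Fijalkow, N., Gimbert, H., Horn, F., P\'erez, G.A., Vandenhove, P.: Revelations: a decidable class of POMDPs with omega-regular objectives. In: AAAI (2025)
\bibitem{BNR08} Bezem, M., Nieuwenhuis, R., Rodr\'iguez-Carbonell, E.: The max-atom problem and its relevance. In: LPAR (2008)
\bibitem{BR26} Bordais, B., Raskin, J.-F.: Multi-environment MDPs with prior and universal semantics. arXiv:2602.10938 (2026)
\bibitem{CDGH15} Chatterjee, K., Doyen, L., Gimbert, H., Henzinger, T.A.: Randomness for free. Inf. Comput. 245 (2015)
\bibitem{CDRS25} Chatterjee, K., Doyen, L., Raskin, J.-F., Sankur, O.: The value problem for multiple-environment MDPs with parity objective. arXiv:2504.15960 (2025)
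\bibitem{CLSZ26} Chatterjee, K., Lurie, D., Saona, R., Ziliotto, B.: Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480 (2026)
\bibitem{CV12} Chatterjee, K., Velner, Y.: Mean-payoff pushdown games. In: LICS (2012)
\bibitem{CL89} Condon, A., Lipton, R.J.: On the complexity of space bounded interactive proofs. In: FOCS (1989)
\bibitem{Dub57} Dubins, L.E.: A discrete evasion game. In: Contributions to the Theory of Games III. Princeton (1957)
\bibitem{EY08} Etessami, K., Yannakakis, M.: Recursive concurrent stochastic games. Log. Methods Comput. Sci. 4(4) (2008)
\bibitem{Eve57} Everett, H.: Recursive games. In: Contributions to the Theory of Games III. Princeton (1957)
\bibitem{FS92} Feige, U., Shamir, A.: Multi-oracle interactive protocols with constant space verifiers. J. Comput. Syst. Sci. 44 (1992)
\bibitem{FWZ23} Fr\"anzle, M., Winter, S., Zimmermann, M.: Strategies resilient to delay: games under delayed control vs. delay games. In: GandALF (2023)
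\bibitem{Fre81} Freivalds, R.: Probabilistic two-way machines. In: MFCS (1981)
\bibitem{GO10} Gimbert, H., Oualhadj, Y.: Probabilistic automata on finite words: decidable and undecidable problems. In: ICALP (2010)
\bibitem{Kar57} Karlin, S.: An infinite move game with a lag. In: Contributions to the Theory of Games III. Princeton (1957)
\bibitem{Lev12} Levy, Y.: Stochastic games with information lag. Games Econ. Behav. 74 (2012)
\bibitem{MHC03} Madani, O., Hanks, S., Condon, A.: On the undecidability of probabilistic planning and related stochastic optimization problems. Artif. Intell. 147 (2003)
\bibitem{Min67} Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)
\bibitem{RS14} Raskin, J.-F., Sankur, O.: Multiple-environment Markov decision processes. In: FSTTCS (2014)
\bibitem{SS57} Scarf, H.E., Shapley, L.S.: Games with partial information. In: Contributions to the Theory of Games III. Princeton (1957)
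\bibitem{Shm11} Shmaya, E.: The determinacy of infinite games with eventual perfect monitoring. Proc. Amer. Math. Soc. 139 (2011)
\end{thebibliography}
\end{document}
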